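# How Low-Rank Is the Landscape of Tensor Network Structure Search? Worst-Case Lower Bounds at Every Nontrivial Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

TnALE (Li et al., 2023) searches for tensor network structures with few evaluations. Its analysis gives $O(KIR)$ evaluations for $K$ variables with $I$ values each, provided that the landscape is entrywise close to an array of tensor-train (TT) rank $R$. Whether $R$ is small was left open. We show that in the worst case it is large at every nontrivial accuracy. The relative squared error lies in $[0,1]$, so a constant approximates its landscape within $1/2$. For every fixed $\epsilon<1/2$ and every prescribed ordering of the variables, we construct tensors for which accuracy $\epsilon$ requires TT-rank $2^{\Omega(K)}$. This happens in a neighborhood of radius one for Tucker and hierarchical Tucker networks, and with ranks up to $K$ for trains and rings. For sufficiently long trains with binary modes and ranks up to $I$, the required TT-rank can be $2^{2^{\Omega(I)}}$.

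We also prove a form of low-rankness for all tensors on tree networks. The unfolding of the landscape at an edge of rank at most $I$ has $\epsilon$-rank at most $2^{2^{O(I^2)}}$, whatever the tensor order. Its worst-case $\epsilon$-rank is doubly exponential for fixed $\epsilon<1/8$ and at most $2^{O(I^2)}$ for fixed $\epsilon>1/8$.

## 1. Introduction

A tensor network (TN) compresses a tensor well only if its ranks and topology suit the data. Choosing them is the problem of *TN structure search* (TN-SS). Each candidate is evaluated by computing a decomposition, so the number of evaluations determines the cost.

Li et al. (2023) proposed TnALE, which enumerates one variable at a time within a neighborhood, and explained its efficiency through TT-cross approximation. If the array of reciprocal objective values is close to TT-rank $R$, their count is $O(KIR)$ evaluations, against $\Omega(2^K)$ for the random sampling of TNLS (Li et al., 2022). They observed rapidly decaying singular values in the landscapes of fourth-order tensors. They conjectured that this persists in practice, at least locally, and left a proof of low-rankness open.

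The question concerns *numerical* rank. A landscape of full rank would be harmless if a low-rank array approximated it well. There are also reasons to expect such an approximation: the error is monotone in every rank, and the two halves of a train interact through a single bond.

We show that, for some tensors, no array of moderate TT-rank improves appreciably on the constant $1/2$. The tensors are sums of $n$ orthogonal pieces, and the ranks determine which of the $2^n$ subsets of pieces can be kept. We arrange these constraints so that either almost all or almost none of the tensor survives, and so that a low-rank array cannot tell the two cases apart.

Our contributions are the following.

- For every fixed accuracy below $1/2$ and every prescribed ordering, we prove worst-case TT-rank lower bounds that are exponential in the number of variables (Theorem 4.1) and doubly exponential in the largest rank (Theorem 4.3). The sufficient condition in the analysis of TnALE can fail for every $R$ below an exponential (Corollary 4.2).
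- On trees, we bound the numerical rank of the unfolding at a network edge independently of the order and the mode dimensions. We show that $1/8$ is the threshold accuracy for doubly exponential growth (Theorem 4.6).

### 1.1. Related Works

**Complexity of TN-SS.** Ghadiri et al. (2023) replace the Tucker error by a separable spectral surrogate, and give hardness results and algorithms for the resulting packing problem. Baba and Owhadi (2026) prove that choosing a near-optimal tree topology needs the spectra of exponentially many cuts, and is NP-hard even when the spectra are known. These results do not bound the rank of the landscape. We fix the topology and study the true error as a function of the ranks.

**Entrywise low-rank approximation.** The guarantee for TnALE rests on TT-cross approximation (Oseledets & Tyrtyshnikov, 2010; Osinsky, 2019). Budzinskiy (2024) gives entrywise upper bounds through a factorization quasinorm. Lower bounds on approximate matrix rank come from communication complexity (Razborov, 2003; Shi & Zhu, 2009; Sherstov, 2011). Our Lemma B.2 adapts their passage from polynomial degree to rank, with the inner-product gadget of Shi and Zhu, to several unfoldings at once.

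**Other ingredients.** We borrow the degree bound for OR (Nisan & Szegedy, 1994) and the local independence of random parity equations (Grigoriev, 2001; Schoenebeck, 2008). Using many parties to widen a gap follows Alon et al. (1999). Using set systems to charge for long lists of labels is modeled on Lund and Yannakakis (1994).

## 2. Preliminaries

This section defines the landscape and recalls the guarantee that depends on it.

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm of vectors, matrices and tensors. A *box* is a product of $K$ finite intervals of positive integers. Examples are $[I]^K$ and the radius-one neighborhood $B_\infty(\mathbf r^0,1)$.

Fix an ordering of the $K$ variables. The $k$-th *unfolding* of an array on a box is the matrix whose rows are indexed by the first $k$ variables. The *TT-rank* is the largest rank of these unfoldings. We write $\operatorname{ttrank}_\epsilon(\mathcal A)$ for the least TT-rank of an array that is within $\epsilon$ of $\mathcal A$ in every entry. For matrices, $\operatorname{rank}_\epsilon$ is defined in the same way. Implied constants may depend on fixed accuracy parameters.

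### 2.2. The Landscape of Rank Selection

Let $G$ be a graph with $K$ edges, and let $TNS(G,\mathbf r)$ be the set of tensors that it represents with ranks $\mathbf r$. If $G$ is a tree, a tensor belongs to this set exactly when its matricization across each edge $e$ has rank at most $r_e$ (Ye & Lim, 2018). A train is a path with a mode at every vertex. Tucker and hierarchical Tucker networks are stars and binary trees with modes at the leaves.

For a real tensor $\mathcal X$ of unit norm, put

$$F(\mathbf r)=1-\inf_{\mathcal Z\in TNS(G,\mathbf r)}\|\mathcal X-\mathcal Z\|^2\in[0,1].$$

We call $F$ the *landscape*. The relative squared error is $1-F$, and its approximate ranks differ from those of $F$ by at most one. The objective in the experiments of Li et al. (2023) is

$$f(\mathbf r)=\phi(\mathbf r)+\lambda\,(1-F(\mathbf r)),\tag{1}$$

where $\phi$ is the number of core entries divided by the number of entries of $\mathcal X$.

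### 2.3. The Guarantee for TnALE

Let $\mathcal B=1/f$ on a neighborhood, and let $\xi_R$ be its entrywise distance from the arrays of TT-rank at most $R$. For a fixed graph, Proposition 4.10 of Li et al. (2023) locates the optimum from a rank-$R$ cross approximation, provided that every non-optimal $\mathbf r$ satisfies

$$\max\mathcal B-\mathcal B(\mathbf r)\ \ge\ 2\,\frac{(4R)^{\lceil\log_2K\rceil}-1}{4R-1}\,(R+1)^2\,\xi_R.\tag{2}$$

## 3. Encoding Set Problems in the Landscape

We now describe the construction behind the lower bounds. Its details are in Appendix A.

Let $n\ge2$, and fix nonempty sets $V_1,\dots,V_T\subseteq[n]$. A *menu* $\mathbb D_c$ is a nonempty family of subsets of $V_c$. One set from each menu must be deleted, and the largest fraction that can survive is

$$\operatorname{val}=\frac1n\max_{D_1\in\mathbb D_1,\dots,D_T\in\mathbb D_T}\Big|[n]\setminus\bigcup_cD_c\Big|.$$

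A *slot* is a pair $(c,U)$ with $\emptyset\ne U\subseteq V_c$. We assign distinct edges of the network to the slots. An *encoding* maps the menus to a rank vector $\mathbf r$ so that the rank of slot $(c,U)$ depends only on $\mathbb D_c$, and the ranks of unassigned edges are constant. In both lemmas below, the tensor does not depend on the menus.

**Lemma 3.1 (trains).** *Let $S$ be a positive integer, and assign the slots to edges of a train in any way. There are a tensor with mode dimensions at most $n(S+1)^2$ and an encoding with ranks at most $n+S\max_c|V_c|$ such that*

$$\operatorname{val}\le F(\mathbf r)\le\operatorname{val}+T/n+T/S.$$

**Lemma 3.2 (trees with many leaves).** *Let a tree have at least three leaves, and more leaves than there are slots. Assign the slots to leaf edges in any way. There are a tensor with modes at the leaves, a center $\mathbf r^0$, and an encoding with values in $B_\infty(\mathbf r^0,1)$ such that*

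$$\operatorname{val}\le F(\mathbf r)\le\operatorname{val}+T/n.$$

**Remark 3.3 (the source of the gap).** Suppose that the menus consist of small random sets. If all menus share a set, deleting it removes little. If many menus are pairwise disjoint, the deleted sets are distinct and cover almost everything. Exponentially many random sets are available, so a menu can hold exponentially many bits. This is where the double exponential comes from.

## 4. Theoretical Results

We first give lower bounds on the TT-rank, and then examine a single unfolding. The proofs are in Appendices B and C.

### 4.1. Lower Bounds on the TT-Rank

**Theorem 4.1 (exponential in the number of variables).** *For every $0<\epsilon<1/2$ there is $c>0$ such that the following hold for all large $K$ and every prescribed ordering of the edges.*

*(a) For every tree with $K$ edges and at least $K/2$ leaves, there are a tensor and a center $\mathbf r^0$ with $\operatorname{ttrank}_\epsilon(F)\ge2^{cK}$ on $B_\infty(\mathbf r^0,1)$.*

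*(b) For the train with $K$ edges, there is a tensor with mode dimensions at most $K^3$ and $\operatorname{ttrank}_\epsilon(F)\ge2^{cK}$ on $[K]^K$.*

Part (a) covers Tucker and hierarchical Tucker networks, and is optimal in two respects. At accuracy $1/2$, rank one suffices. At accuracy zero, every array on a radius-one neighborhood has TT-rank at most $3^{K/2}$.

The bound transfers to the reciprocal objective used by TnALE.

**Corollary 4.2 (the guarantee for TnALE).** *Fix $\lambda,\xi>0$. There is $c>0$ such that, in both settings of Theorem 4.1 and with unrestricted mode dimensions, some tensor has $\xi_R>\xi$ and violates condition (2) for every $R<2^{cK}$.*

Large ranks and large modes are not needed for a superpolynomial bound.

**Theorem 4.3 (doubly exponential in the largest rank).** *For every $0<\epsilon<1/2$ there is $c>0$ with the following property. For all large $I$, every train of order $N\ge2^I$, and every prescribed ordering of its edges, there is $\mathcal X\in\mathbb R^{2\times\dots\times2}$ with*

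$$\operatorname{ttrank}_\epsilon(F)\ge2^{2^{cI}}\quad\text{on }[I]^{N-1}.$$

For $N=2^I$, searching only the ranks up to $\log_2N$ already gives numerical TT-rank at least $2^{N^c}$.

The tensors above depend on the ordering. Below accuracy $1/8$, one explicit tensor works for all orderings.

**Proposition 4.4 (all orderings).** *For every $0<\epsilon<1/8$ there is $c>0$ with the following property. For all large $I$, there is a tensor on a train with $K\le2^I$ edges and mode dimensions at most $I$ such that, in every ordering, the middle unfolding of $F$ on $[I]^K$ has $\epsilon$-rank at least $2^{2^{cI}}$.*

**Remark 4.5 (rings).** Fixing one rank of a ring to one gives a train, and taking a slice cannot increase TT-rank. The TT-rank lower bounds for trains therefore hold for rings.

### 4.2. Rank of a Single Unfolding

Let $e$ be an edge of a tree. In the *unfolding at $e$*, the rows are indexed by the ranks of $e$ and of the edges on one side of it. The columns are indexed by the remaining ranks. For a train in its natural ordering, these are the usual unfoldings.

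Let $\rho(I,\epsilon)$ be the supremum of the $\epsilon$-rank of this unfolding of $F$, over all trees, edges, tensors and boxes with $r_e\le I$.

**Theorem 4.6 (threshold at $1/8$).** *Fix $\epsilon>0$ and let $I\to\infty$.*

*(a) If $\epsilon\ge1/4$, then $\rho(I,\epsilon)\le1$.*

*(b) If $\epsilon>1/8$, then $\rho(I,\epsilon)\le2^{O(I^2)}$.*

*(c) If $\epsilon<1/8$, then $2^{2^{\Omega(I)}}\le\rho(I,\epsilon)\le2^{2^{O(I^2)}}$.*

Thus low-rankness does hold on trees in a precise sense. For a bounded range of ranks, the unfolding at each edge has bounded numerical rank, however large the network is. Below accuracy $1/8$, that bound must be doubly exponential.

## 5. Concluding Remarks

The parameter $R$ in the analysis of TnALE has no subexponential bound valid for all tensors, even at the coarsest nontrivial accuracy. For Tucker and hierarchical Tucker networks, restricting to radius one does not help. An explanation of TnALE's observed efficiency through low rank must therefore use properties of the data or restrict the range of ranks.

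**Limitation.** Our examples are worst-case, and do not contradict low-rankness on typical data. The lower bounds concern entrywise rank, which is the quantity in (2). They do not bound the evaluations of arbitrary algorithms. The upper bounds concern one unfolding at an edge of a tree, and do not bound the full TT-rank or cover rings. We leave open the gap between $I$ and $I^2$ in Theorem 4.6(c), the case $\epsilon=1/8$, and radius-one neighborhoods of trains with large centers.

## Appendix A. Details of the Encoding

### A.1. A packing lemma for trains

Consider a train with $K$ edges. Fix positive integers $s_{jk}$ for $j\in[n]$ and $k\in[K]$, and put $s_{j0}=s_{j,K+1}=1$. In mode $k\in[K+1]$, take distinct standard basis vectors $\mathbf e_{j,\alpha,\alpha'}$ for $j\in[n]$, $\alpha\in[s_{j,k-1}]$ and $\alpha'\in[s_{jk}]$. The mode may have further coordinates. Define unit vectors by

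$$\mathbf x^0_{j,1}=1,\qquad \mathbf x^k_{j,\alpha'}=s_{j,k-1}^{-1/2}\sum_\alpha\mathbf x^{k-1}_{j,\alpha}\otimes\mathbf e_{j,\alpha,\alpha'}.$$

The pieces $\mathcal X_j=\mathbf x^{K+1}_{j,1}$ are orthonormal, and $\mathcal X_j$ has rank at most $s_{jk}$ across edge $k$. Put $\mathcal X=n^{-1/2}\sum_j\mathcal X_j$. Say that $J\subseteq[n]$ *fits* edge $k$ if $\sum_{j\in J}s_{jk}\le r_k$.

**Lemma A.1.** *(i) If $J$ fits every edge, then $F(\mathbf r)\ge|J|/n$.*

*(ii) There is a set $J$ with $F(\mathbf r)\le|J|/n$ that fits each edge after the removal of at most one element. This element may depend on the edge.*

*Proof.* For (i), take $\mathcal Z=n^{-1/2}\sum_{j\in J}\mathcal X_j$.

For (ii), let $\mathcal Z\in TNS(G,\mathbf r)$. Let $P_k$ be the orthogonal projector onto the column space of its matricization across edge $k$, and put $P_0=1$. The range of $P_k$ lies in the range of $P_{k-1}\otimes\mathrm{Id}$. Define

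$$m_{jk}=s_{jk}^{-1}\sum_{\alpha}\|P_k\mathbf x^k_{j,\alpha}\|^2,\qquad m_{j0}=1.$$

For fixed $k$, the vectors $\mathbf y_{j,\alpha}=(P_{k-1}\otimes\mathrm{Id})\mathbf x^k_{j,\alpha}$ are pairwise orthogonal, because mode $k$ records $(j,\alpha)$. They satisfy $\|\mathbf y_{j,\alpha}\|^2=m_{j,k-1}$ and $P_k\mathbf y_{j,\alpha}=P_k\mathbf x^k_{j,\alpha}$.

Put $t_{jk}=m_{jk}/m_{j,k-1}\in[0,1]$, with $t_{jk}=0$ if the denominator vanishes. Bessel's inequality for the normalized nonzero vectors $\mathbf y_{j,\alpha}$ gives

$$\sum_js_{jk}t_{jk}\le\operatorname{tr}P_k\le r_k.\tag{3}$$

Since $\mathcal Z$ lies in the range of $P_K\otimes\mathrm{Id}$,

$$1-\|\mathcal X-\mathcal Z\|^2\le\|(P_K\otimes\mathrm{Id})\mathcal X\|^2=\frac1n\sum_j\prod_{k=1}^Kt_{jk}.$$

Maximize the right side over all $t_{jk}\in[0,1]$ satisfying (3). It is linear in each vector $(t_{jk})_j$, so some maximizer has each of these vectors at a vertex of its polytope. Such a vertex has at most one fractional coordinate. Take $J=\{j:t_{jk}>0\text{ for all }k\}$. ∎

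### A.2. Proof of Lemma 3.1

On the edge $k$ of slot $(c,U)$, set

$$s_{jk}=1+S\cdot\mathbf 1[j\in U],\qquad r_k=n+S\max_{D\in\mathbb D_c}|U\setminus D|.\tag{4}$$

On unassigned edges, set $s_{jk}=1$ and $r_k=n$. The bounds on dimensions and ranks follow. Every set $[n]\setminus\bigcup_cD_c$ fits every edge, so $F\ge\operatorname{val}$.

Conversely, take $J$ from Lemma A.1(ii), and put $U=J\cap V_c$. If $U\ne\emptyset$, slot $(c,U)$ gives

$$S(|U|-1)\le n+S\max_{D\in\mathbb D_c}|U\setminus D|.$$

Hence some $D_c\in\mathbb D_c$ has $|J\cap D_c|\le1+n/S$. This also holds if $U=\emptyset$. Summing over $c$ gives $|J|\le n\operatorname{val}+T(1+n/S)$. ∎

### A.3. Proof of Lemma 3.2

The leaf of slot $(c,U)$ has a basis indexed by $U\cup\{0\}$. Put $\psi_U(j)=j$ for $j\in U$, and $\psi_U(j)=0$ otherwise. One unassigned leaf records $j$, and any other leaves carry a fixed unit vector. Omitting those factors, define

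$$\mathcal X=n^{-1/2}\sum_{j=1}^n\mathbf e_j\otimes\bigotimes_{(c,U)}\mathbf e_{\psi_U(j)}.$$

Set $r_{c,U}=|U|+1$ if $U$ is disjoint from some member of $\mathbb D_c$, and $r_{c,U}=|U|$ otherwise. All other ranks are $n$. The center $\mathbf r^0$ has entries $|U|+1$ and $n$, respectively.

We claim that

$$F(\mathbf r)=\frac1n\max\{|J|:\ |\psi_U(J)|\le r_{c,U}\text{ for every slot}\}.\tag{5}$$

The partial sum over $J$ gives the lower bound. For the upper bound, let $P_{c,U}$ project onto the column space of $\mathcal Z$ at that leaf. Then

$$1-\|\mathcal X-\mathcal Z\|^2\le\frac1n\sum_j\prod_{(c,U)}\|P_{c,U}\mathbf e_{\psi_U(j)}\|^2.$$

The right side is linear in the diagonal of each projector. This diagonal has entries in $[0,1]$ with sum at most $r_{c,U}$. These constraints define a polytope with $0/1$ vertices, which proves (5).

Let $J=[n]\setminus\bigcup_cD_c$. If $r_{c,U}=|U|$, then $U$ meets $D_c$, so $\psi_U(J)$ misses a symbol. Thus $J$ is feasible in (5), and $F\ge\operatorname{val}$.

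Conversely, let $J$ be feasible. If $|J\cap V_c|\ge2$, let $U$ be $J\cap V_c$ with one element removed. Then $|\psi_U(J)|=|U|+1$, so $U$ is disjoint from some $D_c\in\mathbb D_c$, and $|J\cap D_c|\le1$. If $|J\cap V_c|\le1$, any $D_c$ has this property. Hence $|J|\le n\operatorname{val}+T$. ∎

## Appendix B. Proofs of the Lower Bounds

Fix $0<\eta<1/12$, and let $\ell$ be the least positive integer with $(1-4\eta)^{\ell+1}\le\eta$. Constants may depend on $\eta$.

### B.1. Test systems

A *test system* has $v$ variables with values in a finite alphabet $\Sigma$. Each variable owns $C$ tests. Test $a$ has a scope $Y_a$ of at most $\kappa$ variables, including its owner. For each assignment to its scope, the test names positions $t_1,\dots,t_h\in[\mu]$ and signs $\zeta_1,\dots,\zeta_h$. Given a string $\mathbf b\in\{\pm1\}^\mu$, the assignment *passes* if $b_{t_\nu}=\zeta_\nu$ for all $\nu$.

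- The string is *good* if one assignment to all variables passes every test.
- The string is *bad* if, for every set $Y$ of at least $\eta v$ variables and all lists of at most $\ell$ values for its members, some test with scope inside $Y$ fails on every assignment from the lists.

For an integer $2\le d\le\mu$, the system is *$d$-hard* if good and bad strings exist, and every polynomial $P$ of degree less than $d$ with $|P|\le2$ on $\{\pm1\}^\mu$ satisfies

$$\min_{\rm good}P-\max_{\rm bad}P\le8/d.$$

**Lemma B.1.** *(i) For each $d\ge2$, there is a $d$-hard system with $v=C=\kappa=h=1$ and $|\Sigma|=\mu=d^3$.*

*(ii) For each large $v$, there is a $d$-hard system with $\kappa=4$, with $C$, $h$ and $|\Sigma|$ constant, and with $\mu=hCv$ and $d=\Theta(v)$.*

*Proof.* (i) Take $\Sigma=[\mu]$, and let the value $t$ pass if $b_t=-1$. The all-ones string is bad, and every other string is good.

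Suppose that $P$ has gap $\gamma\in(0,4]$. Averaging over permutations gives a univariate polynomial $\bar P$ of degree less than $d$, in the number of entries equal to $-1$. It satisfies $|\bar P|\le2$ on $\{0,\dots,\mu\}$ and $\bar P(1)-\bar P(0)\ge\gamma$.

We use the following inequality of Ehlich–Zeller and Rivlin–Cheney, as stated by Nisan and Szegedy (1994). If a polynomial maps $\{0,\dots,\mu\}$ into an interval of length $L$, and its derivative has modulus at least $\gamma$ somewhere in $[0,\mu]$, then its degree is at least $\sqrt{\gamma\mu/(\gamma+L)}$. Here this gives $d^2\ge\gamma\mu/8$, so $\gamma\le8/d$.

(ii) Take $\Sigma=\{\pm1\}^h$ with $2^h\ge2\ell^4$. A test $a$ with owner $u_0$ draws three independent uniform variables $u_1,u_2,u_3$. It has its own block $\mathbf b_a$ of $h$ positions. An assignment $\tau$ passes if $\mathbf b_a=\tau_{u_0}\tau_{u_1}\tau_{u_2}\tau_{u_3}$ entrywise.

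Draw $\mathbf b$ uniformly too, and fix $Y$ and its lists. Each test owned in $Y$ has its scope inside $Y$ and fails on all list assignments with probability at least $\eta^3/2$. These events are independent. A union bound gives

$$\Pr(\mathbf b\text{ is not bad})\le(2^{2^h}+1)^v e^{-\eta^4Cv/2}\le2^{-v}$$

for a large constant $C$. By Markov's inequality, with probability at least $2/3$ over the scopes, at most a fraction $3\cdot2^{-v}$ of strings are not bad.

Call a set of $t\ge1$ tests *even* if each variable occurs an even number of times among their $4t$ entries. Let $\theta_u$ be independent uniform signs. The indicator of evenness is the expectation of the product of $\theta_u$ over these entries. Averaging over the $3t$ random entries and using Khintchine's inequality,

$$\Pr(\text{even})\le\mathbb E\Big|\frac1v\sum_u\theta_u\Big|^{3t}\le(3t/v)^{3t/2}.$$

Put $d=\lfloor v/(60C)^2\rfloor$. The expected number of even sets of size at most $d$ is at most

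$$\sum_{t=1}^d\binom{Cv}{t}(3t/v)^{3t/2}\le\sum_{t=1}^d\big(15C\sqrt{t/v}\big)^t\le\sum_{t\ge1}4^{-t}=\frac13.$$

We can therefore fix scopes with no such even set and with the stated fraction of bad strings.

A uniformly random assignment determines the good string on which it passes all tests. Under this distribution, every nonconstant multilinear monomial of degree less than $d$ has mean zero. Indeed, its mean factors over the $h$ coordinates, and in some coordinate it involves a nonempty set of tests that is not even. Hence $P$ has the same mean as under the uniform distribution. Its gap is at most $4\cdot3\cdot2^{-v}\le8/d$. ∎

### B.2. From degree to rank

Fix a $d$-hard system and an integer $p\ge2$. Let $q=2^g$ be the least power of two with $q-1\ge(3p^2\mu/d)^{2p}$.

There are $p$ *groups*. For each pair $i<i'$ and each $t\in[\mu]$, group $i$ holds $x_t^{ii'}\in\mathbb F_2^g$, and group $i'$ holds $y_t^{ii'}\in\mathbb F_2^g\setminus\{0\}$. All these vectors together form an *input*. Put

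$$b_t^{ii'}=(-1)^{x_t^{ii'}\cdot y_t^{ii'}}.$$

An input *spells* $\mathbf b$ if $b_t^{ii'}=b_t$ for all pairs and positions. It is good or bad if it spells a good or bad string.

**Lemma B.2.** *Let $M$ be a function of the input with $|M|\le L$. For each $i<p$, view $M$ as a matrix whose rows are indexed by the vectors held by groups $1,\dots,i$. If all these matrices have rank at most $2^d$, then*

$$\min_{\rm good}M-\max_{\rm bad}M\le16L/d.$$

*Proof.* Scale so that $L=1$. For a uniform input, the $\mu'=\binom p2\mu$ bits $b_t^{ii'}$ are independent and uniform. The conditional mean of $M$ given these bits is

$$\bar M=\sum_A\mathbb E[M\chi_A]\,\chi_A,$$

where $\chi_A$ is the product of the bits in $A$.

For nonempty $A$, some group $i<p$ is the first member of the pair for $s\ge|A|/p$ of its bits. Fix all vectors except those defining these $s$ bits. Then $M$ becomes a $q^s\times(q-1)^s$ matrix of rank at most $2^d$. Its nuclear norm is at most $2^{d/2}(q(q-1))^{s/2}$.

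The character $\chi_A$ becomes $\pm H^{\otimes s}$, where $H=((-1)^{x\cdot y})_{x,\,y\ne0}$ has spectral norm $\sqrt q$. Duality of the two norms, followed by averaging over the fixed vectors, gives

$$|\mathbb E[M\chi_A]|\le2^{d/2}(q-1)^{-s/2}\le2^{d/2}\Big(\frac d{3p^2\mu}\Big)^{|A|}.$$

For $k\ge d$ we have $\binom{\mu'}k\le(e\mu'/d)^k$, and $e\mu'/(3p^2\mu)<1/2$. The terms with $|A|\ge d$ therefore contribute at most

$$2^{d/2}\sum_{k\ge d}2^{-k}=2^{1-d/2}\le\min\{1,4/d\}.$$

Drop these terms and substitute $b_t^{ii'}=b_t$. The result is a polynomial of degree less than $d$, bounded by $2$. At each $\mathbf b$, it is within $4/d$ of the mean of $M$ over the inputs that spell $\mathbf b$. Hardness bounds the gap of $M$ by $8/d+2\cdot4/d$. ∎

### B.3. From inputs to menus

A *label* for a variable consists of a value in $\Sigma$ and vectors $z^{ii'}_{a,\nu}\in\mathbb F_2^g$. There is one vector for each owned test $a$, each pair $i<i'$, and each $\nu\in[h]$. Numbering the owned tests identifies the labels of all variables with one set $\Omega$, of size

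$$|\Omega|=|\Sigma|\,q^{Ch\binom p2}.$$

A labeling of $Y_a$ determines an assignment, and hence positions $t_\nu$ and signs $\zeta_\nu$. Group $i$ *accepts* the labeling for test $a$ if the owner's label satisfies, for all $\nu$,

$$z^{ii'}_{a,\nu}=x^{ii'}_{t_\nu}\quad(i'>i),\qquad(-1)^{z^{i'i}_{a,\nu}\cdot y^{i'i}_{t_\nu}}=\zeta_\nu\quad(i'<i).$$

This depends only on what group $i$ holds. The conditions involve different vectors $z$, and each $y$ is nonzero, so every group accepts some labeling. If the input spells $\mathbf b$, two facts follow.

- **(A1)** If $\mathbf b$ is good, one labeling of all variables is accepted by every group for every test. Take a passing assignment and set $z^{ii'}_{a,\nu}=x^{ii'}_{t_\nu}$.
- **(A2)** If two groups accept the same labeling for a test, its assignment passes that test.

Now take $p=\ell^\kappa+1$ and

$$m=\big\lceil\max\{(\ell+1)\eta^{-2}\ln(2|\Omega|),\ pC/\eta\}\big\rceil.$$

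There are sets $W_\omega\subseteq[m]$, for $\omega\in\Omega$, with two properties. Each has at least $(1-5\eta)m$ elements, and any $\ell+1$ with distinct labels share at most $2\eta m$ elements. To obtain them, include each element in each set independently with probability $1-4\eta$. By Hoeffding's inequality, the failure probability is at most $(|\Omega|+|\Omega|^{\ell+1})e^{-2\eta^2m}<1$.

The ground set is $[v]\times[m]$, so $n=vm$. There is one menu for each group $i$ and test $a$, so $T=pCv$. Put $V_{(i,a)}=Y_a\times[m]$. For each labeling $(\omega_u)$ that group $i$ accepts for $a$, this menu contains

$$\bigcup_{u\in Y_a}\{u\}\times([m]\setminus W_{\omega_u}).$$

There are fewer than $T2^{\kappa m}$ slots. Assign them to edges so that the groups appear in increasing order in the prescribed ordering. Apply Lemma 3.2, or Lemma 3.1 with $S=\lceil T/\eta\rceil$. Each input now determines a rank vector, at which $\operatorname{val}\le F\le\operatorname{val}+2\eta$.

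**Lemma B.3.** *We have $F\ge1-5\eta$ on good inputs and $F\le5\eta$ on bad inputs.*

*Proof.* On a good input, use the labeling from (A1) in every menu. In block $u$, the set $W_{\omega_u}$ survives.

On a bad input, choose any accepted labeling for each menu. Let $L_u$ be the set of labels that these choices give to $u$, and let $Y=\{u:|L_u|\le\ell\}$. For a test with scope inside $Y$, the $p$ groups choose among at most $\ell^\kappa<p$ labelings. Two choices coincide, so by (A2) the test passes on an assignment from the lists. Badness forces $|Y|<\eta v$.

For $u\notin Y$, the survivors in block $u$ lie in $\ell+1$ of the sets $W_\omega$, so there are at most $2\eta m$ of them. Thus $\operatorname{val}\le3\eta$. ∎

Consider an array on a box containing all encoded rank vectors, and compose it with the encoding. Each matrix in Lemma B.2 is obtained from an unfolding of the array by selecting and repeating rows and columns. The lemma therefore applies to every array of TT-rank at most $2^d$.

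Given $\epsilon<1/2$, choose $\eta$ with $1-10\eta>2\epsilon$. An $\epsilon$-approximation of $F$ is bounded by $2$ and has gap at least $1-10\eta-2\epsilon$. This exceeds $32/d$ for large $d$. Hence

$$\operatorname{ttrank}_\epsilon(F)>2^d\quad\text{for all large }d.\tag{6}$$

### B.4. Proof of Theorem 4.1

Use Lemma B.1(ii). Since $\mu/d$ is bounded, so are $q$, $|\Omega|$ and $m$. The number of slots, the numbers $n$ and $S$, and the largest rank $n+4mS$ in Lemma 3.1 are all $O(v)$.

Take $v=\lfloor c_1K\rfloor$, with $c_1$ so small that all these quantities are below $K/2$. The slots then fit in the network, and $n(S+1)^2\le K^3$. Since $d=\Theta(K)$, (6) proves both parts. ∎

### B.5. Proof of Corollary 4.2

Use the construction of Section B.4, with $\eta$ so small that $1/(7\lambda\eta)-2/\lambda\ge2\xi+1$. Add $\Delta$ new coordinates to every mode, and let $\mathcal N$ be the unit-norm diagonal tensor with equal entries on them. Put $\delta=\eta/4$, and replace $\mathcal X$ by $\sqrt{1-\delta^2}\,\mathcal X+\delta\mathcal N$.

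Padding with zeros does not change $F$. The replacement moves the tensor by at most $2\delta$, so it changes $F$ by at most $4\delta=\eta$.

Choose $\Delta$ at least twice the largest rank in the box, and so large that $\phi\le\lambda\eta$ there. This is possible because the number of core entries is affine in $\Delta$, while the tensor has at least $\Delta^2$ entries. The matricization at a leaf has at least $\Delta$ singular values equal to $\delta/\sqrt\Delta$. Hence $1-F\ge\delta^2/2$ on the whole box, and

$$0<\mathcal B\le L_0:=2/(\lambda\delta^2).$$

By (1) and Lemma B.3, $\mathcal B\ge1/(7\lambda\eta)$ on good inputs and $\mathcal B\le2/\lambda$ on bad inputs. Any $\xi$-approximation is therefore bounded by $L_0+\xi$ and has gap at least one. For large $K$, Lemma B.2 gives $\xi_R>\xi$ for all $R\le2^d$.

The right side of (2) is then at least $2K^2\xi$, which exceeds $L_0$ for large $K$. Non-optimal points exist because $\mathcal B$ is not constant. So (2) fails. ∎

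### B.6. Proof of Theorem 4.3

Use Lemma B.1(i) with $d=\lceil2^{cI}\rceil$. Here $T=p$ and $S$ are constant, $|\Omega|=d^{O(1)}$, and $n=m=O(\log d)$. For small $c$ and large $I$, we have $n(S+1)^2\le I$, and in particular $n\le I/4$. Lemma 3.1 gives a train with at most $p2^n$ modes, each of dimension at most $I$.

Pad each mode with zeros and split it into $\lceil\log_2I\rceil$ binary modes. This gives at most $2^I\le N$ modes. Pad the last original mode further to obtain exactly $N$. The positions of the original edges are now fixed, and we assign the slots to them according to the prescribed ordering. Give every new edge rank $I$.

The new edges only add constraints, so the upper bound in Lemma 3.1 remains valid. Across a new edge inside original mode $k$, piece $\mathcal X_j$ has rank at most $s_{j,k-1}s_{jk}\le(S+1)^2$. Indeed, fixing its two bond indices leaves a product across that edge. Every partial sum of pieces thus has rank at most $I$ there, so the lower bound also remains valid. All encoded ranks lie in $[I]$, and (6) applies. ∎

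### B.7. Proof of Proposition 4.4

Choose $\eta$ with $1/4-7\eta>2\epsilon$. Put $S=\lceil1/\eta\rceil$ and $n=\lfloor I/(S+1)^2\rfloor$. Take the tensor of Section A.1 with one edge for each $U\subseteq[n]$ and with $s_{jU}=1+S\cdot\mathbf 1[j\in U]$. It has $K=2^n$ edges and does not depend on the ordering.

Given an ordering, assign its first half to group 1 and its second half to group 2. Use Lemma B.1(i) with $d=\lceil2^{cI}\rceil$, and define inputs, labels and acceptance with $p=2$. Then $|\Omega|=d^{O(1)}$.

Draw the sets $W_\omega\subseteq[n]$ uniformly and independently. By the bounded-differences inequality (McDiarmid, 1989), a uniform set is at Hamming distance more than $\eta n$ from a given half of the cube with probability at most $2e^{-\eta^2n/2}$. For small $c$ and large $I$, this bound, Hoeffding's inequality and a union bound give sets such that:

- $|W_\omega|\ge(1/2-\eta)n$ for all $\omega$;
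- $|W_\omega\cap W_{\omega'}|\le(1/4+\eta)n$ for all $\omega\ne\omega'$;
- each group $i$ owns a set $U^i_\omega$ within distance $\eta n$ of each $W_\omega$.

The sets $W_\omega$ are at mutual distance at least $(1/2-4\eta)n>2\eta n$, so all the sets $U^i_\omega$ are distinct.

Start from the ranks $r_U=n+S\max_\omega|U\cap W_\omega|\le I$. Whenever group $i$ rejects $\omega$, cap the rank of $U^i_\omega$ at $n+S\lfloor(1/4+2\eta)n\rfloor$.

On a good input, both groups accept some $\omega$, by (A1). The set $W_\omega$ fits every edge, so $F\ge1/2-\eta$.

On a bad input, take $J$ from Lemma A.1(ii). The edge $U=J$ gives a label $\omega$ with $|J\setminus W_\omega|\le1+\eta n$. By (A2), some group $i$ rejects $\omega$. The cap gives $|J\cap U^i_\omega|\le1+(1/4+3\eta)n$. Since $|W_\omega\setminus U^i_\omega|\le\eta n$, we obtain $|J|\le2+(1/4+5\eta)n$. Thus $F\le1/4+6\eta$ for large $n$.

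An $\epsilon$-approximation has gap at least $1/4-7\eta-2\epsilon>0$. For large $d$, Lemma B.2 shows that its middle unfolding has rank greater than $2^d$. ∎

## Appendix C. Proof of Theorem 4.6

The lower bound in (c) is Proposition 4.4 in the natural ordering. We prove the upper bounds.

### C.1. Separating the two sides

Cutting $e$ writes the ambient space as $H_L\otimes H_R$. For each row edge $e'$, let $H_{e'}$ be the space of the modes on its side away from the right part. In particular, $H_e=H_L$.

Call a subspace of $H_L$ *admissible* if, for every row edge $e'$, it lies in the tensor product of a subspace of $H_{e'}$ of dimension at most $r_{e'}$ with the remaining left modes. Define admissible subspaces of $H_R$ in the same way, using the column edges.

The column and row spaces of any $\mathcal Z\in TNS(G,\mathbf r)$ are admissible. Conversely, the tensor product of two admissible subspaces lies in $TNS(G,\mathbf r)$. Therefore

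$$F(\mathbf r)=\sup_{P,Q}\|(P\otimes Q)\mathcal X\|^2,\tag{7}$$

where $P$ and $Q$ are orthogonal projectors onto admissible subspaces. The choices of $P$ depend only on the row, and those of $Q$ only on the column. Also $\operatorname{tr}P\le I$.

### C.2. Part (a)

Put $\alpha=\sup_P\|(P\otimes\mathrm{Id})\mathcal X\|^2$ and $\beta=\sup_Q\|(\mathrm{Id}\otimes Q)\mathcal X\|^2$. The two projectors commute, so (7) gives

$$\max\{0,\alpha+\beta-1\}\le F\le\min\{\alpha,\beta\}.$$

The distances from $\alpha\beta$ to these endpoints are $\min\{\alpha\beta,(1-\alpha)(1-\beta)\}$ and $\min\{\alpha(1-\beta),\beta(1-\alpha)\}$. Each is at most $\sqrt{\alpha(1-\alpha)\beta(1-\beta)}\le1/4$. The matrix with entries $\alpha\beta$ has rank at most one.

### C.3. The upper bound in part (c)

Fix $0<\eta<1$ and put $D=\lceil4I/\eta^2\rceil$. Let $\mathcal X=\sum_i\sigma_i\mathbf u_i\otimes\mathbf v_i$ be the singular value decomposition across $e$, and let $\mathcal X_D$ keep its largest $D$ terms, or all terms if there are fewer. Then

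$$\|(P\otimes Q)(\mathcal X-\mathcal X_D)\|^2\le\sum_{i>D}\sigma_i^2\|P\mathbf u_i\|^2\le I/D.$$

Replacing $\mathcal X$ by $\mathcal X_D$ thus changes (7) by at most $2\sqrt{I/D}\le\eta$. Moreover,

$$\|(P\otimes Q)\mathcal X_D\|^2=\langle\mathbf a,\mathbf b\rangle,\qquad a_{ij}=\sqrt{\sigma_i\sigma_j}\,\langle\mathbf u_i,P\mathbf u_j\rangle,\quad b_{ij}=\sqrt{\sigma_i\sigma_j}\,\langle\mathbf v_i,Q\mathbf v_j\rangle,$$

where $i,j$ run over the retained terms.

Let $\mathbf o=\frac12\operatorname{diag}(\sigma_i)$. The entries of $\mathbf a-\mathbf o$ are $\frac12\sqrt{\sigma_i\sigma_j}\,C_{ij}$, where $C$ is a compression of $2P-\mathrm{Id}$ and hence a symmetric contraction. Using $2\sigma_i\sigma_j\le\sigma_i^2+\sigma_j^2$,

$$\|\mathbf a-\mathbf o\|^2\le\frac14\sum_i\sigma_i^2\sum_jC_{ij}^2\le\frac14.$$

The same holds for $\mathbf b$. Both lie in the ball of radius $1/2$ about $\mathbf o$, which is contained in the unit ball.

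Take an $\eta$-net $\mathbb M$ inside this ball, with $|\mathbb M|\le(1+1/\eta)^{D^2}=2^{O(I^2)}$. For each row, let $\mathbb A\subseteq\mathbb M$ consist of the net points within $\eta$ of some admissible $\mathbf a$. Define $\mathbb A'$ similarly for each column. Then

$$\tilde F=\max_{\mathbf a\in\mathbb A,\ \mathbf b\in\mathbb A'}\langle\mathbf a,\mathbf b\rangle$$

is within $3\eta$ of $F$. It has at most $2^{|\mathbb M|}$ distinct rows. Taking $\eta=\epsilon/3$ proves the bound.

### C.4. Part (b)

We make the objective concave by adding a small correction:

$$\begin{aligned}\Gamma(\mathbf a,\mathbf b)&=\langle\mathbf a,\mathbf b\rangle+\tfrac14-\tfrac12\|\mathbf a-\mathbf o\|^2-\tfrac12\|\mathbf b-\mathbf o\|^2\\&=\tfrac14-\|\mathbf o\|^2+\langle\mathbf o,\mathbf a+\mathbf b\rangle-\tfrac12\|\mathbf a-\mathbf b\|^2.\end{aligned}$$

The second form shows that $\Gamma$ is concave. The first shows that its maximum $\Gamma^*$ on $\operatorname{conv}\mathbb A\times\operatorname{conv}\mathbb A'$ lies in $[\tilde F,\tilde F+1/4]$.

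Run the method of Frank and Wolfe (1956), using a fixed order on $\mathbb M$ to choose the starting points and break ties. At each step, choose the point of $\mathbb A$ and the point of $\mathbb A'$ that maximize the respective parts of the linearization of $\Gamma$. Then move a fraction $\eta$ toward this pair.

Let $\delta_k$ be the gap to $\Gamma^*$ after $k$ steps. Both sets have diameter at most one, so concavity and the quadratic form of $\Gamma$ give

$$\delta_{k+1}\le(1-\eta)\delta_k+2\eta^2,\qquad\delta_0\le3.$$

After $k=\lceil\eta^{-1}\ln(3/\eta)\rceil$ steps, $\delta_k\le3\eta$. The final value of $\Gamma-1/8$ is therefore within $1/8+6\eta$ of $F$.

This value is determined by a sequence of $2(k+1)$ net points. Given the earlier points, each choice depends only on the row or only on the column. The entries that produce a given sequence thus form a product of a set of rows and a set of columns. The approximating matrix is a sum of at most $|\mathbb M|^{2(k+1)}=2^{O(I^2)}$ matrices of rank at most one. Choosing $6\eta\le\epsilon-1/8$ proves (b). ∎
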